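# BREAKDOWN AND LOCALITY OF BAYESIAN DENSITY ESTIMATES THAT EXTEND A PARAMETRIC MODEL

Claude

*Autonomous unpublished manuscript*

A parametric model can be extended by giving its probability integral transform a density from an infinite-dimensional exponential family. We study when the resulting posterior is consistent. Suppose that the nominal model is a smooth location–scale family with log density of order $-|z|^r$, that its parameters have the reference prior, and that the $j$th Legendre coefficient of the extension has a normal prior with standard deviation $\tau j^{-k}$, where $k>2$. At a density $p$ with $\int p\log^+p<\infty$, the posterior is almost surely consistent if and only if $p$ has a finite moment of order $\alpha_*$. Here $1/\alpha_*=1/r+1/(2k-1)$ for fixed $\tau$, and $1/\alpha_*=1/r+2/(2k-1)$ for half-normal $\tau$. With a normal nominal family and the priors of Verdinelli and Wasserman, Cauchy data drive all the estimated mass to infinity.

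The failure comes from the parametric component. Suppose that location and scale are confined to a compact set, $\tau$ is fixed and $k>1$. Then, for every distribution on the line, the posterior of the density at a point converges to the derivative of the distribution function, wherever that derivative exists and is finite and positive. An almost everywhere version holds for fixed Matérn priors on a cube of any dimension.

*Key words and phrases.* Gaussian process prior, heavy tails, Kullback–Leibler support, localization, posterior consistency.

**1. Introduction.** A parametric model that fails a test of fit has to be replaced. A convenient Bayesian replacement keeps the nominal family $F_\theta$ and drops only the assumption that $U=F_\theta(Y)$ is uniform. Verdinelli and Wasserman (1998) gave $U$ a density from an infinite-dimensional exponential family, with a Gaussian prior in the manner of Leonard (1978) and Lenk (1988). Mixtures of Pólya trees [Lavine (1992), Berger and Guglielmi (2001)] can be built in the same way.

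Verdinelli and Wasserman recommended leaving $\theta$ free, so that the nominal family accounts for location and scale. They also expected the nonparametric component to absorb heavy tails. Their consistency theory, however, holds $\theta$ fixed and assumes a finite Kullback–Leibler divergence. Our aim is to find out when the replacement works without these assumptions.

Published results for such priors fall mainly into two groups. The first follows Schwartz (1965) and gives consistency at densities in the Kullback–Leibler support of the prior [Barron (1988), Barron, Schervish and Wasserman (1999), Walker (2004), Tokdar and Ghosh (2007)]. The second gives rates, or convergence in stronger norms, when the log density is bounded and smooth on the whole sample space [van der Vaart and van Zanten (2008), Castillo (2014), Dolera, Favaro and Giordano (2026)]. The closest work is Tokdar, Jiang and Cunningham (2024). They use the same extension for heavy-tailed data, with a generalized Pareto nominal family that brings the truth into the Kullback–Leibler support. Kleijn (2021) discusses abstract replacements for the support condition. We obtain two results of a different kind.

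The first is a necessary and sufficient condition. Take a normal nominal family with the reference prior, and coefficient standard deviations $\tau j^{-k}$ with $\tau$ fixed and $k>2$. Among densities with $\int p\log^+p<\infty$, almost sure consistency is equivalent to

$$E|Y|^{(4k-2)/(2k+1)}<\infty .$$

The exponent is less than 2. Thus the posterior is consistent at some densities whose divergence from every member of the model is infinite. The exponent is also greater than 1, so the posterior is inconsistent at the Cauchy density. There the $L_1$ error of the density estimate tends to 2, its largest possible value. The same happens with the default prior of Verdinelli and Wasserman. In contrast with the examples of Diaconis and Freedman (1986), the true density need not be specially constructed.

The reason is as follows. A light-tailed likelihood cannot discount an outlier [O'Hagan (1979)], so the nominal scale $\sigma$ must grow with the sample standard deviation. The transform then squeezes most of the data into an interval of length about $1/\sigma$. Drawing the shape of $p$ inside that interval costs about $\sigma^{2k-1}$ in log prior probability, and $n$ observations can pay only a cost of order $n$.

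The second result is a localization principle. Hold $\theta$ in a compact set, fix $\tau$ and let $k>1$. Let the data come from any distribution at all. Then the posterior recovers the derivative of the distribution function at every point where it exists and is finite and positive. Atoms, gaps, heavy tails and infinite entropy elsewhere have no effect on the limit. Pointwise results of this kind are classical for kernel estimates, which are linear and local by construction [Devroye and Györfi (1985)]. Silverman (1982, 1984) related penalized likelihood estimates to linear ones in regular cases. Here no global linearization is available. We show instead that the posterior mean solves a nonlinear elliptic equation exactly, and we study that equation by rescaling.

Section 2 describes the model and Section 3 collects bounds on the prior and posterior. Section 4 treats free location and scale, and Section 5 proves the localization principle. Section 6 contains closing remarks. Three technical lemmas are proved in the Appendix.

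**2. The extended model.** The letters $c$ and $C$ denote positive constants that may change from line to line. In almost sure statements they may depend on the data sequence, but not on $n$.

Let $F$ be a distribution function with density $f=e^{-V}$. We assume throughout that $V$ is infinitely differentiable, that each derivative of $V$ grows at most polynomially, and that for some $r>0$,

$$c|z|^r-C\le V(z)\le C(1+|z|^r). \tag{1}$$

The normal has $r=2$ and the logistic has $r=1$. For $\theta=(\mu,\sigma)$ write $z=(y-\mu)/\sigma$, $F_\theta(y)=F(z)$ and $f_\theta(y)=f(z)/\sigma$.

Let $\phi_1,\phi_2,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. The extended model has density

$$h(y)=f_\theta(y)\,g(F_\theta(y)),\qquad g=\frac{e^W}{\int_0^1e^W},\qquad W=\sum_{j\ge1}\psi_j\phi_j .$$

We write $H$ for the corresponding distribution and also for its distribution function. The symbol $P$ plays the same two roles for the law of the independent observations $Y_1,Y_2,\ldots$.

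The prior $\Pi$ for $\psi$ sets $\psi_j=\tau Z_j/c_j$, where the $Z_j$ are independent standard normal variables. The scale $\tau$ is either a positive constant or an independent half-normal variable. We consider $c_j=j^k$ and, more generally, $c_j\ge cj^k$. Verdinelli and Wasserman proposed $c_j=j^k$ with $k>3$, or geometrically increasing $c_j$. Their default is $c_j=2^j$ with half-normal $\tau$.

Independently of $\psi$, give $\theta$ the prior $\varpi(\theta)\,d\mu\,d\sigma/\sigma$. We require $\varpi$ to be bounded and to satisfy $\varpi\ge c\sigma^{-C}$ when $|\mu|\le1\le\sigma$. This covers the reference prior $\varpi=1$ and the proper normal–inverse gamma priors. Let $\pi$ be the joint prior, $\pi_n$ the posterior and $\hat h_n=\int h\,d\pi_n$ the density estimate.

Finally, define

$$\kappa=\begin{cases}2k-1,&\tau\text{ fixed},\\ k-\tfrac12,&\tau\text{ half-normal},\end{cases}\qquad \frac1{\alpha_*}=\frac1r+\frac1\kappa , \tag{2}$$

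and

$$\rho_n=n^{1/\kappa},\qquad S_n=\Big(\frac1n\sum_{i=1}^n|Y_i|^r\Big)^{1/r}.$$

Consistency will depend on how $S_n$ compares with $\rho_n$.

**3. The prior and the posterior.** In this section $k>2$, $c_j\ge cj^k$ and $P$ has a density $p$.

3.1. *The cost of a large scale.* Let $l=\lceil k\rceil$. Let $\Delta_L(v)$ be the uniform distance on $[-L,L]$ from $v$ to the polynomials of degree less than $l$. The next two lemmas are proved in the Appendix. Together they say that a nonpolynomial shape costs about $\sigma^\kappa$.

LEMMA 3.1. *For all $\theta$, $0<L\le\sigma$ and $0<\varepsilon\le1$,*

$$\Pi\{\Delta_L(W\circ F_\theta)>\varepsilon\}\le2\exp\{-c\varepsilon^2(\sigma/L)^\kappa\}.$$

Let $\mathscr Q$ be the set of smooth positive densities $q$ such that $y^2q(y)$ is constant for large $|y|$.

LEMMA 3.2. *Let $c_j=j^k$, $q\in\mathscr Q$ and $\varepsilon>0$. There is a constant $C_\varepsilon$, depending also on $q$, such that for every $t\ge1$ the following event has $\Pi$-probability at least $\exp(-C_\varepsilon t^\kappa)$:*

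$$h(y)\ge e^{-\varepsilon}\,\frac t\sigma\,e^{V(0)-V(z)}\,q\Big(t\,\frac{F(z)-F(0)}{f(0)}\Big)\quad\text{for all }y\text{ and }\theta. \tag{3}$$

3.2. *Bounds on the posterior.* Write $U_i=F_\theta(Y_i)$.

LEMMA 3.3. *For $n\ge2$ we have $E\|g\|_\infty^n\le(Cn)^{4n}$ under $\Pi$. Uniformly in $\theta$ and in the data,*

$$e^{-Cn}\le\int\prod_{i=1}^ng(U_i)\,d\Pi\le e^{Cn\log n},\qquad \pi_n(E\mid\theta)\le e^{Cn\log n}\,\Pi(E)^{1/2} \tag{4}$$

*for every event $E$. Also uniformly, the events $\{\|g\|_\infty\le n^9\}$ and $\{\sum_i\log g(U_i)\ge-n\log n\}$ have posterior probability tending to* 1.

PROOF. Since $\|\phi_j\|_\infty\le Cj^{1/2}$ and $\|\phi_j'\|_\infty\le Cj^{5/2}$,

$$|\phi_j(u)-\phi_j(v)|\le Cj^{1/2+2\eta}|u-v|^\eta,\qquad 0<\eta\le1. \tag{5}$$

Thus $W$ is Hölder of order $1/4$ with constant $\Lambda=C\sum_jj|\psi_j|$. Because $\int g=1$, it follows that $\|g\|_\infty\le C(1+\Lambda)^4$. Minkowski's inequality gives $(E\Lambda^{4n})^{1/(4n)}\le Cn$. This proves the moment bound, and hence the upper bound on the integral in (4).

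For the lower bound, restrict to an event $\{\|W\|_\infty\le C\}$ of positive probability. The bound on $\pi_n(E\mid\theta)$ then follows from the Cauchy–Schwarz inequality. The complements of the last two events have posterior probabilities at most $e^{Cn}n^{-9n}E\|g\|_\infty^{2n}$ and $e^{Cn-n\log n}$. Both tend to 0. □

By (1) we can fix a small $c_0>0$ and take $\ell_n=(C_0\log n)^{1/r}$, with $C_0$ large, so that

$$\|g\|_\infty\le n^9\quad\text{implies}\quad\int_{|z|>\ell_n}e^{c_0|z|^r}h(y)\,dy\le1/n. \tag{6}$$

When $\|g\|_\infty\le n^9$, therefore, either $H[-L,L]\le1/n$ or $|z|\le\ell_n$ at some point of $[-L,L]$. In the latter case, if $L\le\sigma$, Taylor's theorem shows that

$$\log f_\theta\text{ is within }C(L/\sigma)^2\ell_n^C\text{ of an affine function on }[-L,L]. \tag{7}$$

Let $\mathscr L_n=\prod_{i\le n}h(Y_i)$ and $m_n=\int\mathscr L_n\,d\pi$. As in Berger, Pericchi and Varshavsky (1998), we use two observations to remove any impropriety. Put

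$$\nu(d\theta)=f_\theta(Y_1)f_\theta(Y_2)\,d\mu\,d\sigma/\sigma,\qquad d\pi_*=h(Y_1)h(Y_2)\,d\pi .$$

In the coordinates $z_i=(Y_i-\mu)/\sigma$, $i=1,2$, the measure $\nu$ has density $f(z_1)f(z_2)/|Y_1-Y_2|$ on a half-plane, and $\sigma=|Y_1-Y_2|/|z_1-z_2|$. So $\nu$ is finite and integrates every positive power of $1/\sigma$. By (4), $m_n<\infty$ for $n\ge2$.

If $E$ is a set of parameters with sections $E_\theta$, the Cauchy–Schwarz inequality gives

$$\int_Ew(\theta)\,d\pi_*\le C\int w(\theta)\,\Pi(E_\theta)^{1/2}\,\nu(d\theta),\qquad w\ge0. \tag{8}$$

Next, let $w_n(\theta,\psi)\ge0$ and $\xi_n(y,\theta)\ge0$ depend on the data only through $Y_1,Y_2$. Suppose that $\int he^{\xi_n}\,dy\le A$ wherever $w_n>0$, where $A\ge1$. Then almost surely, for all large $n$,

$$\int w_n\mathscr L_n\exp\Big\{\sum_{i=3}^n\xi_n(Y_i,\theta)\Big\}d\pi\le n^2A^n\prod_{i=3}^np(Y_i)\int w_n\,d\pi_* . \tag{9}$$

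To see this, divide by the product and take the expectation given $Y_1,Y_2$. Then apply Markov's inequality and the Borel–Cantelli lemma.

**4. Free location and scale.** Recall the exponent $\alpha_*$ from (2).

THEOREM 4.1. *Let $c_j=j^k$ with $k>2$, and let $P$ have a density $p$ with $\int p\log^+p<\infty$.*

(i) *If $E|Y|^{\alpha_*}<\infty$, then $\pi_n\{\int|h-p|>\varepsilon\}\to0$ almost surely for every $\varepsilon>0$. Hence $\int|\hat h_n-p|\to0$ almost surely.*

(ii) *If $E|Y|^{\alpha_*}=\infty$, then for some $\varepsilon>0$,*

$$\liminf_n\pi_n\Big\{\sup_y|H(y)-P(y)|\le\varepsilon\Big\}=0\quad\text{almost surely}. \tag{10}$$

THEOREM 4.2. *Let $c_j\ge cj^k$ with $k>2$, and let $P$ have any density $p$.*

(i) *If $E|Y|^\alpha=\infty$ for some $0<\alpha<\alpha_*$, then* (10) *holds for some $\varepsilon>0$.*

(ii) *Suppose that $p(y)\ge cy^{-1-\alpha}$ for all large $y$, where $0<\alpha<\min(\alpha_*,2)$. Then almost surely $\int_{-M}^M\hat h_n\to0$ for every $M$, and so $\int|\hat h_n-p|\to2$.*

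For the normal family with $k>3$ we have $\alpha_*>10/9$ under either treatment of $\tau$, so Theorem 4.2(ii) covers the Cauchy density. For geometric $c_j$ we may take $k$ arbitrarily large. It then covers every Student density with fewer than two degrees of freedom.

We prove Theorem 4.2 first, since logarithmic losses are harmless there. Theorem 4.1 requires us to remove them.

4.1. *Breakdown.* We need two more lemmas.

LEMMA 4.1. *Suppose that $p$ has an infinite moment of some positive order. There are $M$ and $0<\varepsilon_0\le1$ such that every $h$ in*

$$\mathscr U=\Big\{\sup_y|H(y)-P(y)|\le\varepsilon_0\Big\}$$

*satisfies $H[-M,M]\ge1/2$ and $\Delta_M(\log h)>2\varepsilon_0$.*

PROOF. Take $M$ with $P[-M,M]\ge3/4$, and suppose that no $\varepsilon_0$ works for this $M$. Then there are polynomials $Q_i$ of degree less than $l$ with $\int_Ie^{Q_i}\to P(I)$ for every interval $I\subset[-M,M]$.

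Choose $l$ disjoint closed subintervals of positive probability. Each contains a point at which $e^{Q_i}$ equals its average over that subinterval. By Lagrange interpolation, the coefficients of $Q_i$ are bounded. Passing to a subsequence, we find that $p=e^Q$ almost everywhere on $[-M,M]$ for a polynomial $Q$.

If this happened for all large $M$, then $p=e^Q$ on the whole line, and all moments of $p$ would be finite. □

LEMMA 4.2. *Let $0<a'<a$. Almost surely, $\pi_n\{\sigma\le n^{a'}\}\to0$ along those $n$ for which $S_n\ge n^a$.*

PROOF. Integrating over $|\mu|\le1$, $S_n\le\sigma\le2S_n$ and using (1) and (4), we get $m_n\ge e^{-Cn}S_n^{-n-C}$.

We claim that $\sum_{i=3}^n|Y_i-\mu|^r\ge cnS_n^r$ for every $\mu$. If $|\mu|$ is less than a small multiple of $S_n$, this follows from $|Y_i|^r\le2^r(|Y_i-\mu|^r+|\mu|^r)$. For other $\mu$ it holds because half the observations eventually lie in a fixed bounded interval.

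Put $x=S_n/\sigma$. When $\sigma\le n^{a'}$ we have $x\ge S_n^{1-a'/a}$, so both $S_n$ and $n$ are at most $x^C$. Since $\nu$ is finite, (4) gives

$$\pi_n\{\sigma\le n^{a'}\}\le\sup_xe^{Cn\log n}S_n^Cx^ne^{-cnx^r}\le\sup_x\exp(Cn\log x-cnx^r).$$

The suprema are over $x\ge S_n^{1-a'/a}$, so the bound tends to 0. □

PROOF OF CASE (i) OF THEOREM 4.2. By the Borel–Cantelli lemma, $|Y_n|\ge n^{1/\alpha}$ infinitely often. For those $n$ we have $S_n\ge n^a$, where $a=1/\alpha-1/r>1/\kappa$. Choose $a'\in(1/\kappa,a)$. Put $L=n^b$, with $b>0$ so small that $(a'-b)\kappa>1$ and $b\alpha<1/2$.

Fix $0<\varepsilon\le1$. Combine Lemmas 4.2 and 3.1 with (4), (6) and (7). Along these $n$, with posterior probability tending to 1, either $H[-L,L]\le1/n$ or

$$\Delta_L(W\circ F_\theta)\le\varepsilon\quad\text{and}\quad\log f_\theta\text{ is within }\varepsilon\text{ of an affine function on }[-L,L]. \tag{11}$$

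With $\varepsilon=\varepsilon_0$, each alternative excludes $\mathscr U$ by Lemma 4.1. □

PROOF OF CASE (ii) OF THEOREM 4.2. For small $\delta>0$ the probability that $\max_{i\le n}Y_i\le n^{1/\alpha-\delta}$ is at most $\exp(-cn^{\alpha\delta})$. Hence, for some $a>1/\kappa$, we have $S_n\ge n^a$ for all large $n$. The preceding argument now applies to the whole sequence, and it remains to consider (11) with $\varepsilon=1$. Let $Q$ be a polynomial of degree less than $l$ within 1 of $\log g\circ F_\theta$ on $[-L,L]$.

By Lemma 3.3 we may assume that the numbers $9\log n-\log g(U_i)$ are nonnegative and sum to at most $10n\log n$. By Chernoff's bound, each of the $l$ intervals

$$[(2j-1)L/(2l),\ jL/l],\qquad j=1,\ldots,l,$$

eventually contains at least $cnL^{-\alpha}$ observations. Each therefore contains a point at which $|Q|\le CL^\alpha\log n$. These points are at least $L/(2l)$ apart, so Lagrange interpolation gives

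$$\sup_{[-L,L]}|Q''|\le CL^{\alpha-2}\log n\to0 .$$

Fix $M$ and $T$. For large $n$, $|y|\le M$ and $0\le t\le T$, it follows that

$$\log h(y+t)+\log h(y-t)\ge2\log h(y)-10 .$$

Thus $h(y+t)+h(y-t)\ge2e^{-5}h(y)$. Integrating over $t$ gives $h(y)\le e^5/(2T)$. Since $T$ is arbitrary, $H[-M,M]\to0$ in posterior probability, and hence in posterior mean. □

4.2. *The exact moment condition.* If $\int p\log^+p$ and $E\log(2+|Y|)$ are finite, then $p$ has finite divergence from any $q_0\in\mathscr Q$, and $\int p\log p$ is finite. In the Donsker–Varadhan formula

$$\int p\log(p/q_0)=\sup_v\Big\{\int vp-\log\int e^vq_0\Big\}$$

it suffices to use smooth compactly supported $v$. Together with the strong law, this gives

$$\sup_{q\in\mathscr Q}\int p\log q=\int p\log p=\lim_n\frac1n\sum_{i=3}^n\log p(Y_i)\quad\text{almost surely}. \tag{12}$$

PROOF OF CASE (i) OF THEOREM 4.1. We first bound $m_n$ from below. Since $\alpha_*<r$, the Marcinkiewicz–Zygmund law gives $\sum_i|Y_i|^r=o(n^{r/\alpha_*})$ almost surely. That is, $S_n=o(\rho_n)$.

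Apply Lemma 3.2 with $t=\delta\rho_n$ for a fixed $\delta>0$. Restrict $\theta$ to the set $|\mu|\le1/n$, $1\le\sigma/t\le1+1/n$, which has prior mass at least $n^{-C}$. Write $z_i=(Y_i-\mu)/\sigma$. Uniformly on this set, $n^{-1}\sum_i|z_i|^r\to0$. Since $|V(z)-V(0)|\le\eta+C_\eta|z|^r$ for every $\eta>0$, we also have $n^{-1}\sum_i|V(z_i)-V(0)|\to0$.

The argument of $q$ in (3) tends to $y$ uniformly on compact sets and is at most $C(1+|y|)$ in absolute value. Moreover $|\log q(y)|\le C\log(2+|y|)$. The strong law therefore gives

$$\liminf_nn^{-1}\log m_n\ge\int p\log q-\varepsilon-C_\varepsilon\delta^\kappa .$$

Let $\delta\to0$ and then $\varepsilon\to0$. By (12), almost surely

$$m_n\ge e^{-o(n)}\prod_{i=3}^np(Y_i). \tag{13}$$

The rest is a sieve argument in the style of Barron (1988). Put $m=\lceil n/\log^2n\rceil$, and let $\mathscr F_n$ be the set on which

$$|z_1|\le n^{2/r},\quad|\log\sigma|\le n,\quad\tau^2\le n,\quad\sum_jj^{-2}Z_j^2\le n,\quad m^2\sum_{j>m}j^{-2}Z_j^2\le4n .$$

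We have $E\exp(xZ_j^2)\le e^{2x}$ for $0\le x\le1/4$. With (8) and the form of $\nu$, this gives $\pi_*(\mathscr F_n^c)\le Ce^{-cn}$. Then (9), with $\xi_n=0$, and (13) show that $\pi_n(\mathscr F_n^c)\to0$.

On $\mathscr F_n$ we have $|\psi_j|\le n$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{j>m}\psi_j\phi_j\Big\|_\infty^2\le\tau^2\sum_{j>m}(2j+1)j^{2-2k}\sum_{j>m}j^{-2}Z_j^2\le Cn^2m^{2-2k}\to0 .$$

So truncating the series at $m$ changes $h$ by $o(1)$ in $L_1$. For the truncated series, $\|g\|_\infty\le1+\|W'\|_\infty\le n^C$. Differentiation then shows that $h\in L_1$ is a Lipschitz function of $(z_1,\log\sigma,\psi_1,\ldots,\psi_m)$ with constant $n^C$. Hence $\mathscr F_n\cap\{\int|h-p|>\varepsilon\}$ is covered by $\exp(Cm\log n)=e^{o(n)}$ balls of radius $\varepsilon/2$ centered in that set.

For a center $h_1$, put $B=\{h_1>p\}$. Every member of its ball has $H(B)>P(B)+\varepsilon/4$. Let $A_n$ be the event that, for some center, the frequency of $B$ among $Y_3,\ldots,Y_n$ exceeds $P(B)+\varepsilon/8$. By Hoeffding's inequality, $A_n$ has probability at most $e^{-cn}$ under $P$. Its complement has probability at most $e^{-cn}$ under every member of every ball. Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma now give, for large $n$,

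$$\int_{\mathscr F_n\cap\{\int|h-p|>\varepsilon\}}\mathscr L_n\,d\pi\le e^{-cn}\prod_{i=3}^np(Y_i).$$

Divide by (13). □

PROOF OF CASE (ii) OF THEOREM 4.1. By Theorem 4.2(i) we may assume that $E\log(2+|Y|)<\infty$. Put $K_n=S_n/\rho_n$. Since $K_n\ge|Y_n|/n^{1/\alpha_*}$, the Borel–Cantelli lemma gives $\limsup K_n=\infty$. We work along a subsequence on which $K_n\to\infty$.

Apply Lemma 3.2 with $t=\rho_n$ and $\varepsilon=1$, and integrate over $|\mu|\le1$, $S_n\le\sigma\le2S_n$. The argument of $q$ is again at most $C(1+|y|)$ in absolute value. Thus

$$m_n\ge\exp(-Cn\log K_n). \tag{14}$$

Let $\mathscr U_n=\mathscr U\cap\{\|g\|_\infty\le n^9\}$, with $\mathscr U$ from Lemma 4.1. By (6), on $\mathscr U_n$ we have $|z|\le\ell_n$ somewhere in $[-M,M]$. We divide $\mathscr U_n$ at the scale $\sigma_n=K_n^{1/2}\rho_n$.

First consider large scales. If $\sigma\ge\rho_n$ and $n$ is large, then (7) and Lemma 4.1 give $\Delta_M(W\circ F_\theta)>\varepsilon_0$ on $\mathscr U_n$. Let $w_n$ be $\exp(c\sigma^\kappa)$ times the indicator of $\mathscr U_n\cap\{\sigma\ge\rho_n\}$. By Lemma 3.1 and (8), $\int w_n\,d\pi_*\le C$ if $c$ is small. Therefore (9) and (12) yield

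$$\int_{\mathscr U_n\cap\{\sigma\ge\sigma_n\}}\mathscr L_n\,d\pi\le\exp(Cn-cnK_n^{\kappa/2}). \tag{15}$$

For the remaining scales take $\xi_n=c_0|z|^r1\{|z|>\ell_n\}$. By (6), $\int he^{\xi_n}\le2$ on $\mathscr U_n$. If also $\sigma\le\sigma_n$ and $|y|\ge4\ell_n\sigma_n$, then for large $n$,

$$|z|\ge(|y|-M)/\sigma_n-\ell_n\ge|y|/(2\sigma_n)>\ell_n .$$

The number of observations with $|Y_i|>\rho_n$ is at most $\sum_i\log(2+|Y_i|)/\log\rho_n\le Cn/\log n$. Consequently the observations with $|Y_i|<4\ell_n\sigma_n$ contribute at most $n+C\ell_n^rn/\log n\le Cn$ to the sum $\sum_i|Y_i/\sigma_n|^r=nK_n^{r/2}$. It follows that $\sum_{i\ge3}\xi_n(Y_i,\theta)\ge cnK_n^{r/2}-Cn$. Now (9), with $w_n$ the indicator of $\mathscr U_n$, gives

$$\int_{\mathscr U_n\cap\{\sigma\le\sigma_n\}}\mathscr L_n\,d\pi\le\exp(Cn-cnK_n^{r/2}). \tag{16}$$

By (14)–(16), $\pi_n(\mathscr U_n)\to0$ along the subsequence. Lemma 3.3 completes the proof. □

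4.3. *Other priors.* The value of the threshold depends on the Gaussian prior. Breakdown itself is more general.

PROPOSITION 4.1. *Take the normal nominal family with $\varpi=1$. Give $g$ any prior such that $\inf_uE\log g(u)>-\infty$ and $\sup_uEg(u)^n<\infty$ for every $n$. Then there is a bounded, smooth, positive density $p$ under which $\sup_y\hat h_n(y)\to0$ almost surely.*

PROOF. By the inequalities of Jensen and Hölder, $E\prod_{i\le n}g(u_i)$ lies between two positive constants that depend only on $n$. So $\hat h_n$ is at most a constant $C_n\ge1$ times the predictive density of the normal model. Thus $\hat h_n\le C_n/s_n$, where $s_n$ is the sample standard deviation.

Choose $p$ to be a normal location mixture with $P(|Y|>nC_n)\ge n^{-1/2}$ for large $n$. Then $\max_{i\le n}|Y_i|>nC_n$ eventually, and $s_n\ge(nC_n-|Y_1|)/\sqrt{2n}$. □

The conditions hold for dyadic Pólya trees with $\mathrm{Beta}(a_m,a_m)$ splits at level $m$ and $\sum_m1/a_m<\infty$. Freedman and Diaconis (1983) found, for Dirichlet priors on a countable space, that mixing consistent priors can destroy consistency.

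**5. Localization.** We now condition on $\theta$. Write $Y^n=(Y_1,\ldots,Y_n)$.

THEOREM 5.1. *Let $c_j=j^k$ with $k>1$, and let $\tau$ be fixed. Let $P$ be any distribution on the line. With probability one,*

$$\sup_{\theta\in\Theta}E\big[\{h(y)-P'(y)\}^2\,\big|\,\theta,Y^n\big]\to0$$

*for every compact $\Theta\subset\mathbb R\times(0,\infty)$ and every $y$ at which $P'(y)$ exists and $0<P'(y)<\infty$.*

By uniformity, the conclusion covers any compactly supported prior on $\theta$. It also covers any estimate of $\theta$ that eventually stays in a compact set, such as the median and interquartile range when $P$ is continuous.

The proof uses only that the empirical distribution function is within $o(n^{-1/(2k)})$ of $P$. Hence $o(n^{1-1/(2k)})$ observations may be replaced by arbitrary values.

With $p=P'$ we have $\int|h-p|=1-\int p+2\int(p-h)^+$. By dominated convergence, the posterior mean of $\int|h-p|$ tends to the mass of the singular part of $P$. No density can be closer to $p$ than that. In particular, the failures of Theorems 4.1 and 4.2 disappear for the priors of Theorem 5.1 when $\theta$ is confined.

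The method is not special to polynomials or to one dimension.

THEOREM 5.2. *Let $W$ be the restriction to $[0,1]^d$ of a centered stationary Gaussian process with spectral density proportional to $(1+|\xi|^2)^{-k}$, where $k>d/2$. Model the data by $g=e^W/\int e^W$. Let them be drawn independently from any distribution on the cube, and let $p$ be the density of its absolutely continuous part. With probability one, the posterior mean of $\{g(x)-p(x)\}^2$ tends to* 0 *for Lebesgue almost every $x$ with $p(x)>0$.*

5.1. *An equation for the posterior mean.* Let $W=\sum_jZ_je_j$ be a continuous Gaussian process on $[0,1]^d$ with covariance $\Gamma$. Here $(e_j)$ is an orthonormal basis of its reproducing kernel space $\mathbb H$. Assume that

$$E\{W(u)-W(v)\}^2\le C|u-v|^{2\eta}$$

for some $0<\eta\le1$. This holds for the Matérn process. By (5), it holds for the Legendre series when $k>1$ and $\tau$ is fixed.

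Given any $n\ge2$ data points with empirical measure $\mathbb Q_n$, let $\bar w$ and $\hat g$ be the posterior means of $W$ and $g$.

LEMMA 5.1. *With constants that do not depend on $n$ or on the points:*

(a) $\bar w=n\int\Gamma(\cdot,u)\{\mathbb Q_n(du)-\hat g(u)\,du\}$;

(b) *the function $\omega=\log\hat g-\bar w$ satisfies $|\omega(u)-\omega(v)|\le C|u-v|^\eta$;*

(c) $\|\bar w\|_{\mathbb H}+\|\omega\|_\infty\le C\sqrt{n\log n}$.

If $\hat g$ is replaced by $1+\bar w$ in the Legendre case, (a) becomes the linear estimate of Brunk (1978).

PROOF. The derivative of the log likelihood with respect to $Z_j$ is $n\int e_j\,(d\mathbb Q_n-g\,du)$. Gaussian integration by parts shows that $Z_j$ has posterior mean $n\int e_j\,(d\mathbb Q_n-\hat g\,du)$. This is (a).

The likelihood is log-concave in $(Z_j)$. Hence, under the posterior, any function $\Phi$ of $(Z_j)$ with Euclidean Lipschitz constant $A$ satisfies $Ee^{t(\Phi-E\Phi)}\le e^{t^2A^2/2}$. This is the Bakry–Émery criterion with Herbst's argument [Ledoux (2001), Section 5.1]. We apply it to the partial sums of $W$ and pass to the limit. The passage is justified because the partial sums converge uniformly and the supremum of their uniform norms has all exponential moments.

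Let $X_u$ be $\log g(u)$ minus its posterior mean. Its Lipschitz constant is bounded uniformly in $u$, and that of $X_u-X_v$ is at most $C|u-v|^\eta$. Thus, under the posterior,

$$Ee^{X_u}\ge1,\qquad Ee^{2X_u}\le C,\qquad E(X_u-X_v)^2\le C|u-v|^{2\eta}.$$

Since $\omega(u)-\log Ee^{X_u}$ is constant in $u$, the Cauchy–Schwarz inequality gives (b).

By (b), $\log\hat g$ has Hölder constant at most $C(1+\|\bar w\|_{\mathbb H})$. As $\int\hat g=1$, this implies $\sup\log\hat g\le C\log(2+\|\bar w\|_{\mathbb H})$. Using (a), (b) and $\int\hat g\log\hat g\ge0$, we obtain

$$\|\bar w\|_{\mathbb H}^2=n\int\bar w\,(d\mathbb Q_n-\hat g\,du)\le n(\sup\log\hat g+C)\le Cn\log(2+\|\bar w\|_{\mathbb H}).$$

Finally, $\hat g$ equals 1 somewhere, so $\|\omega\|_\infty\le C+\|\bar w\|_\infty$. This proves (c). □

5.2. *A local convergence lemma.* Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s(\mathbb R^d)$, and let $\langle\cdot,\cdot\rangle$ be the real part of the $L_2$ pairing. Assume $2k>d$, so that $H^k$ embeds in a Hölder space. Put $\gamma=3k/2$.

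We call a family of pseudodifferential operators $a(x,D)$ *uniformly elliptic* if, with common constants,

$$|\partial_x^i\partial_\xi^ja(x,\xi)|\le C_{ij}(1+|\xi|)^{2k-|j|},\qquad\operatorname{Re}a(x,\xi)\ge c|\xi|^{2k}-C,$$

for all multi-indices $i,j$. For a function $v$ and a measure $\lambda$ write $v^s(x)=v(sx)$ and $\lambda^s(B)=s^{-d}\lambda(sB)$.

LEMMA 5.2. *Let $A_n$ be uniformly elliptic and let $0<b_n\to0$. Suppose that real functions $v_n\in H^k(\mathbb R^d)$ satisfy*

$$b_n^{2k}(A_nv_n+e_n)=\lambda_n-\beta_ne^{v_n} \tag{17}$$

*on a fixed ball about the origin. Here $\lambda_n$ is a finite positive measure, $\beta_n$ is a continuous function, and $\|v_n\|_k+\|e_n\|_\infty=o(b_n^{-\gamma})$.*

*Suppose also that there is a $\beta>0$ with the following property. Whenever $b_n\le s_n\to0$, the measures $\lambda_n^{s_n}$ converge vaguely to $\beta\,dx$, and $\beta_n^{s_n}\to\beta$ locally uniformly. Then $v_n(0)\to0$.*

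The proof uses the rescaling method of elliptic regularity theory [see Simon (1997)]. It also uses an energy inequality with a tail term, of the kind familiar for nonlocal equations [Di Castro, Kuusi and Palatucci (2016)].

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. For $v\in H^k$ define

$$N(s)=\|\chi v^s\|_k,\qquad I(s)=\int_{|x|\le8}|v^s|,\qquad T(s)=\int\frac{|v^s(x)|\,dx}{(1+|x|)^{d+2k}}.$$

Define the rescaled operator $A^s$ by $A^sv^s=s^{2k}(Av)^s$. The next lemma is proved in the Appendix.

LEMMA 5.3. *For $A$ in a uniformly elliptic family, real $v\in H^k$ and $0<s\le1$,*

$$\langle A^sv^s,\chi^2v^s\rangle\ge c\big\{N(s)^2-\tfrac12\,4^{-2\gamma}N(4s)^2\big\}-CI(s)T(s), \tag{18}$$

$$|\langle A^sv^s,\chi\rangle|\le C\{N(4s)+T(s)\}. \tag{19}$$

PROOF OF LEMMA 5.2. We often omit the index $n$. At scale $s$, equation (17) reads

$$(s/b)^{-2k}A^sv^s+b^{2k}e_n^s=\lambda^s-\beta_n^s\exp(v^s). \tag{20}$$

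For small $s$ it may be tested against any function in $H^k$ supported in $|x|\le2$.

Let $s_n$ be the smallest number that is at least $b_n$ and satisfies $N(s)\le(s/b_n)^\gamma$ for all $s\ge s_n$. Since $N(s)\le Cs^{-d/2}(1+s)^k\|v_n\|_k$, we have $s_n\to0$. By Sobolev embedding and $\gamma<2k$,

$$\sup_{|x|\le s}|v(x)|+I(s)+T(s)\le C(s/b)^\gamma,\qquad s\ge s_n. \tag{21}$$

*Step* 1. We show that $R=s_n/b_n$ is bounded. Suppose that $R\to\infty$ along a subsequence. Since $N$ is continuous, $N(s_n)=R^\gamma$. Since $R\le1/b$, we also have $b^{2k}\|e_n\|_\infty=o(R^{\gamma-2k})$.

Test (20) against $\chi$ with $s=16s_n$. By (19) and the assumptions on $\lambda_n$ and $\beta_n$, the integral of $\exp(v^s)$ over the unit ball is bounded. The Hölder constant of $v^s$ on that ball is at most $CR^\gamma$. It follows that

$$v(x)\le C\log R\quad\text{for }|x|\le16s_n .$$

Next test (20) against $\chi^2v^s$, with $s=s_n$ or $s=8s_n$. Use $v=2v^+-|v|$ and $ve^v\ge-1$. Because $\gamma>k$, terms of order $\log R$ are $o(R^{2\gamma-2k})$. We get

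$$(s/b)^{-2k}\langle A^sv^s,\chi^2v^s\rangle+\int\chi^2|v^s|\,d\lambda^s\le o(R^{2\gamma-2k}). \tag{22}$$

Take $s=8s_n$. By (18) and (21), the integral in (22) is $O(R^{2\gamma-2k})=o(R^\gamma)$. The functions $R^{-\gamma}\chi v^s$ are bounded in $H^k$ and have a common compact support, so they are relatively compact in the uniform norm. Since $\lambda^s\to\beta\,dx$ with $\beta>0$, every limit point vanishes on the unit ball. Thus $I(s_n)=o(R^\gamma)$.

Now take $s=s_n$. By (18), the left side of (22) is at least $\{c/2-o(1)\}R^{2\gamma-2k}$. This is a contradiction.

*Step* 2. We now have $s_n\le R_0b_n$ for a constant $R_0$. Every subsequence of $v_n(b_n\,\cdot)$ therefore has a further subsequence that converges locally uniformly. It suffices to show that each such limit $v_\infty$ is zero.

For a fixed $R\ge R_0$, and along this subsequence, define

$$\mathscr E(R)=\limsup_nN(Rb_n)^2,\qquad J(R)=R^{-d}\int_{|x|\le R}v_\infty(e^{v_\infty}-1).$$

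Let $T_\infty(R)$ be $T(R)$ computed for $v_\infty$. Then $\mathscr E(R)\le R^{2\gamma}$. By (21) and dominated convergence, $T(Rb_n)\to T_\infty(R)\le CR^\gamma$.

Test (20) against $\chi^2v^s$ with $s=Rb_n$, and pass to the limit. Since $x(e^x-1)\ge0$, inequality (18) gives

$$\mathscr E(R)+cR^{2k}J(R)\le\tfrac12\,4^{-2\gamma}\mathscr E(4R)+CT_\infty(R)^2. \tag{23}$$

Suppose that $T_\infty(R)=O(R^t)$, where $0\le t\le\gamma$. Iterating (23) over $R,4R,16R,\ldots$ gives $\mathscr E(R)=O(R^{2t})$. Hence

$$J(R)=O(R^{2t-2k}). \tag{24}$$

Since $|x|\le1+2x(e^x-1)$, the average of $|v_\infty|$ over the ball of radius $R$ is $O(R^{t'})$, where $t'=\max(0,2t-2k)$. Summing over dyadic shells gives $T_\infty(R)=O(R^{t'})$.

Starting from $t=3k/2$, we obtain $t=k$ and then $t=0$. With $t=0$, (24) says that

$$\int_{|x|\le R}v_\infty(e^{v_\infty}-1)=O(R^{d-2k})\to0\quad\text{as }R\to\infty.$$

Thus $v_\infty=0$. □

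5.3. *Proofs of the theorems.*

PROOF OF THEOREM 5.1. Put $b_n=n^{-1/(2k)}$, and let $\mathbb P_n$ be the empirical distribution function. Since $k>1$, the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\sup|\mathbb P_n-P|=o(b_n)\quad\text{almost surely}. \tag{25}$$

The rest of the argument applies to any triangular array satisfying (25). By compactness it suffices to consider $\theta_n\to\theta$ in $\Theta$. Put $u_n=F_{\theta_n}(y)$ and $\beta=P'(y)/f_\theta(y)$. Apply Lemma 5.1 to the points $F_{\theta_n}(Y_i)$.

We regard functions on $[0,1]$ as functions on the two-dimensional sphere. Use the coordinates $u=(1+x_3)/2$ and longitude $\varphi\in\mathbb R/\mathbb Z$. Normalized area is then $du\,d\varphi$, and $\phi_j(u)$ is a spherical harmonic of degree $j$. Let $A$ multiply harmonics of degree $j$ by $j^{2k}/\tau^2$. Lemma 5.1(a) becomes

$$b_n^{2k}A\bar w=\mathbb Q_n\otimes d\varphi-\hat g .$$

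The operator $A$ is a function of the first-order elliptic operator $(1/4-\nabla^2)^{1/2}$, whose eigenvalues are $j+1/2$. That function can be taken to be a symbol of order $2k$. Hence $A$ is a pseudodifferential operator of order $2k$ with principal symbol $|\xi|^{2k}/\tau^2$ [Strichartz (1972); Taylor (1981), Chapter XII, Section 1].

Set

$$\tilde v_n=\bar w+\omega(u_n)-\log\beta,\qquad\beta_n=\beta e^{\omega-\omega(u_n)} .$$

Then $\hat g=\beta_ne^{\tilde v_n}$ and $A\tilde v_n=A\bar w$. By Lemma 5.1(c), the $H^k$ norm of $\tilde v_n$ on the sphere is $O(\sqrt{n\log n})=o(b_n^{-\gamma})$.

Multiply $\tilde v_n$ by a fixed cutoff equal to 1 near $(F_\theta(y),0)$, and call the result $v_n$. The kernel of $A$ is smooth off the diagonal. So near this point $A\tilde v_n=a(x,D)v_n+e_n$, with $\|e_n\|_\infty\le C\|\tilde v_n\|_\infty$. We can make $a$ elliptic on all of $\mathbb R^2$ by joining it to $(1+|\xi|^2)^k$ away from the point. Translate $(u_n,0)$ to the origin. This gives (17) with $d=2$ and $\lambda_n=\mathbb Q_n\otimes d\varphi$.

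The condition on $\beta_n$ follows from Lemma 5.1(b). If $b_n\le s_n\to0$ and $t_1<t_2$, then (25) and the differentiability of $P$ at $y$ give

$$\mathbb Q_n(u_n+t_1s_n,\ u_n+t_2s_n]=\beta(t_2-t_1)s_n+o(s_n).$$

This yields the required vague convergence. Lemma 5.2 shows that $\hat g(u_n)\to\beta$. That is, $E[h(y)\mid\theta_n,Y^n]\to P'(y)$.

Finally, Bayes' theorem gives

$$E[h(y)^2\mid\theta_n,Y^n]=E[h(y)\mid\theta_n,Y^n]\;E[h(y)\mid\theta_n,Y^n,Y_{n+1}=y].$$

Appending the point $y$ preserves (25), so both factors tend to $P'(y)$. □

PROOF OF THEOREM 5.2. Again put $b_n=n^{-1/(2k)}$. The formula in Lemma 5.1(a) defines $\bar w$ on all of $\mathbb R^d$. It satisfies $b_n^{2k}A\bar w=\mathbb Q_n-\hat g$, where $A$ is a positive multiple of $(1-\nabla^2)^k$ and $\hat g$ is extended by zero. Also $\|\bar w\|_k$ is a constant multiple of $\|\bar w\|_{\mathbb H}$.

Let $P$ be the sampling distribution. By Lebesgue's differentiation theorem, almost every interior $x$ has the property that $s^{-d}P(x+s\,\cdot)$ converges vaguely to $p(x)$ times Lebesgue measure as $s\to0$. Fix such an $x$ with $\beta=p(x)>0$. Put

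$$a_n=\omega(x)-\log\beta,\qquad v_n=\bar w(x+\cdot)+a_n\chi,\qquad e_n=-a_nA\chi .$$

Then (17) holds with $\lambda_n=\mathbb Q_n(x+\cdot)$ and $\beta_n=\beta\exp\{\omega(x+\cdot)-\omega(x)\}$. Lemma 5.1 gives the conditions on $v_n$, $e_n$ and $\beta_n$.

For a fixed rectangle $B$ and $\varepsilon>0$, Bernstein's inequality gives

$$\Pr\{|(\mathbb Q_n-P)(x+sB)|>\varepsilon s^d\}\le2\exp(-cns^d).$$

Since $nb_n^d=n^{1-d/(2k)}$, these bounds are summable over $n$ and over dyadic $s\in[b_n/2,1]$. Using rectangles with rational corners, we obtain almost surely the required vague convergence along dyadic scales. Every scale is within a factor of 2 of a dyadic one, so the convergence holds in general.

Lemma 5.2 gives $\hat g(x)\to p(x)$ almost surely. Appending the point $x$ adds mass $O(1/(nb_n^d))=o(1)$ to the rescaled measures, so the second moment converges as before. Fubini's theorem completes the proof. □

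**6. Discussion.** Freeing the nominal parameters is meant to lighten the work of the nonparametric component. With heavy-tailed data it can do the opposite, because the nominal scale also sets the resolution of that component. Averaging with the nominal model is no remedy in the setting of Theorem 4.2(ii). Lemma 4.2 holds with $g=1$ as well, so both estimates lose all their mass, whatever the Bayes factor.

Our results justify two remedies when $c_j=j^k$. One is a nominal family with heavier tails. For the logistic family $\alpha_*<1$, so Theorem 4.1 gives consistency at the Cauchy density for every $k>2$. The other is to fix $\tau$ and to bound $\theta$ or estimate it robustly. Theorem 5.1 then applies with no condition on the tails.

Several questions remain. We do not know whether the entropy condition can be removed from Theorem 4.1. For geometric $c_j$ we have shown that all moments of order less than $r$ are necessary, but we have not found the exact condition. The localization proof needs a precision operator of finite order and a fixed $\tau$, so it does not cover $c_j=2^j$ or the half-normal hyperprior. It also gives no rates, and it makes no pointwise claim where $P'(y)=0$.

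## APPENDIX

PROOF OF LEMMA 3.1. The $i$th derivative of a Legendre polynomial is a multiple of a Jacobi polynomial with parameters $(i,i)$. Theorem 7.32.2 of Szegő (1975) therefore gives

$$|\phi_j^{(i)}(u)|\le C_ij^i\{u(1-u)\}^{-i/2-1/4}.$$

The function $V$ changes by at most 1 within a distance $c(1+|z|)^{-C}$ of $z$. So, with $u=F(z)$, each derivative of $F$ is at most $C(1+|z|)^Cu(1-u)$ in absolute value. By (1), $u(1-u)$ decays faster than any power of $|z|$.

In the chain rule, $\phi_j^{(i)}$ is multiplied by $i$ derivatives of $F$. This leaves the positive power $i/2-1/4$ of $u(1-u)$. Hence

$$\sup_z|(\phi_j\circ F)^{(i)}(z)|\le C_ij^i,\qquad i\ge1 .$$

Put $\delta=L/\sigma$ and consider $\phi_j(F_\theta(Lx))$ for $|x|\le1$. If $j\le1/\delta$, subtract its Taylor polynomial of degree $l-1$ at 0. Otherwise subtract its value at 0. The remainder $r_j$ satisfies $r_j(0)=0$ and $|r_j'|\le C\min\{(j\delta)^l,j\delta\}$.

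Let $X=\sum_j\psi_jr_j'$, regarded as an element of $L_2[-1,1]$. Then $\Delta_L(W\circ F_\theta)\le\|X\|$. Given $\tau$, the element $X$ is Gaussian and

$$E\|X\|^2\le C\tau^2\Big\{\delta^{2l}\sum_{j\le1/\delta}j^{2l-2k}+\delta^2\sum_{j>1/\delta}j^{2-2k}\Big\}\le C\tau^2\delta^{2k-1}.$$

A centered Gaussian element of a Hilbert space satisfies $E\exp\{\|X\|^2/(4E\|X\|^2)\}\le\sqrt2$. So the conditional probability in question is at most $2\exp(-c\varepsilon^2\delta^{1-2k}/\tau^2)$. This is the claim for fixed $\tau$. For half-normal $\tau$, use $E\exp(-x/\tau^2)=\exp(-c\sqrt x)$ and $\varepsilon\ge\varepsilon^2$. □

PROOF OF LEMMA 3.2. Put $w(u)=\log q\big(t\{u-F(0)\}/f(0)\big)$. Then $\int_0^1e^w\le f(0)/t$. So (3) holds whenever $W$ is within $\varepsilon/2$ of $w-\int w$ in the uniform norm.

For $i\ge1$ we have $|(\log q)^{(i)}(y)|\le C(1+|y|)^{-i}$, and hence $\int_0^1(w^{(i)})^2\le Ct^{2i-1}$. The operator $w\mapsto-\{u(1-u)w'\}'$ has eigenfunctions $\phi_j$ with eigenvalues $j(j+1)$. Applying its powers shows that the Legendre coefficients $w_j$ satisfy

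$$\sum_{j\ge1}j^{2k}w_j^2\le Ct^{2k-1}$$

when $k$ is a positive even integer. Hölder's inequality extends this to all $k\ge2$.

By the Cameron–Martin formula and symmetry, the conditional probability of the required event given $\tau$ is at least

$$\exp(-Ct^{2k-1}/\tau^2)\,\Pi\{\|W\|_\infty\le\varepsilon/2\mid\tau\}.$$

Since $k>2$, the Cauchy–Schwarz inequality gives $\|W\|_\infty^2\le C\tau^2\sum_jj^{-2}Z_j^2$. The sum has the law of a multiple of the squared $L_2$ norm of a Brownian bridge. It is at most $x$ with probability at least $e^{-C/x}$, for $0<x\le1$ [Anderson and Darling (1952)]. The conditional probability is therefore at least

$$\exp\{-Ct^{2k-1}/\tau^2-C_\varepsilon(1+\tau^2)\}.$$

This proves the lemma for fixed $\tau$. For half-normal $\tau$, integrate over $t^{\kappa/2}\le\tau\le t^{\kappa/2}+1$. □

PROOF OF LEMMA 5.3. We use three standard facts. Each holds with common constants over a uniformly elliptic family [Taylor (1981), Chapter II; Stein (1993), Chapter VI].

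1. Gårding's inequality holds: $\langle Au,u\rangle\ge c\|u\|_k^2-C\|u\|_0^2$.
2. The operator $A$ maps $H^k$ boundedly to $H^{-k}$, and the commutator $[\chi,A]$ maps $H^{k-1}$ boundedly to $H^{-k}$.
3. Off the diagonal, the kernel of $A$ is bounded by $C|x-x'|^{-d-2k}$.

The operator $A^s$ has symbol $s^{2k}a(sx,\xi/s)$. The third bound is invariant under this scaling, so it holds for $A^s$. Split $A^s=A'+A''$ by multiplying the symbol by $1-\chi(\xi)$ and by $\chi(\xi)$. For $0<s\le1$, the operators $A'$ form a uniformly elliptic family. The operators $A''$ have uniformly bounded kernels.

Let $\zeta(x)=\chi(x/4)$ and $u=\zeta v^s$. Then $\chi u=\chi v^s$, $\|u\|_k\le CN(4s)$ and $\int|u|\le I(s)\le CT(s)$. On $|x|\le2$, both $A''u$ and $A^s\{(1-\zeta)v^s\}$ are bounded by $CT(s)$. Together with the second fact, this proves (19).

These two terms contribute at most $CI(s)T(s)$ in absolute value to the left side of (18). The remaining term is

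$$\langle A'u,\chi^2u\rangle=\langle A'\chi u,\chi u\rangle+\langle[\chi,A']u,\chi u\rangle\ge cN(s)^2-C\|u\|_{k'}^2,$$

where $k'=\max(k-1,0)<k$. Separating high and low frequencies gives $\|u\|_{k'}^2\le\delta\|u\|_k^2+C_\delta(\int|u|)^2$ for every $\delta>0$. A sufficiently small $\delta$ yields (18). □

## REFERENCES

ANDERSON, T. W. and DARLING, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* **23** 193–212.

BARRON, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Dept. Statistics, Univ. Illinois.

BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

BERGER, J. O. and GUGLIELMI, A. (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *J. Amer. Statist. Assoc.* **96** 174–184.

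BERGER, J. O., PERICCHI, L. R. and VARSHAVSKY, J. A. (1998). Bayes factors and marginal distributions in invariant situations. *Sankhyā Ser. A* **60** 307–321.

BRUNK, H. D. (1978). Univariate density estimation by orthogonal series. *Biometrika* **65** 521–528.

CASTILLO, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.* **42** 2058–2091.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–67.

DI CASTRO, A., KUUSI, T. and PALATUCCI, G. (2016). Local behavior of fractional $p$-minimizers. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **33** 1279–1299.

DOLERA, E., FAVARO, S. and GIORDANO, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

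FREEDMAN, D. and DIACONIS, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

KLEIJN, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202.

LAVINE, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **20** 1222–1235.

LEDOUX, M. (2001). *The Concentration of Measure Phenomenon*. Amer. Math. Soc., Providence, RI.

LENK, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* **83** 509–516.

LEONARD, T. (1978). Density estimation, stochastic processes and prior information. *J. Roy. Statist. Soc. Ser. B* **40** 113–146.

O'HAGAN, A. (1979). On outlier rejection phenomena in Bayes inference. *J. Roy. Statist. Soc. Ser. B* **41** 358–367.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

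SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

SILVERMAN, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

SIMON, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5** 391–407.

STEIN, E. M. (1993). *Harmonic Analysis*. Princeton Univ. Press.

STRICHARTZ, R. S. (1972). A functional calculus for elliptic pseudo-differential operators. *Amer. J. Math.* **94** 711–722.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

TAYLOR, M. E. (1981). *Pseudodifferential Operators*. Princeton Univ. Press.

TOKDAR, S. T. and GHOSH, J. K. (2007). Posterior consistency of logistic Gaussian process priors in density estimation. *J. Statist. Plann. Inference* **137** 34–42.

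TOKDAR, S. T., JIANG, S. and CUNNINGHAM, E. L. (2024). Heavy-tailed density estimation. *J. Amer. Statist. Assoc.* **119** 163–175. arXiv:2211.09223.

VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36** 1435–1463.

VERDINELLI, I. and WASSERMAN, L. (1998). Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26** 1215–1241.

WALKER, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.
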